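# Sharp Thresholds for Variable Selection in the Matrix Linear Regression Model with More Active Predictors than Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection with a matrix response is usually studied when the number $\tau$ of active predictors is below the sample size $n$. Covariance methods reach $\tau$ of order $n^2$. We determine how large the response must be when $\tau=n^\alpha$ with $\alpha>1$ and the effects are random. The answer is governed by the first nonzero cumulant of the effects whose order exceeds $\alpha$, so the required size jumps by a power of $n$ each time $\alpha$ passes such an order. We find the exact threshold, including its constant. Below it, no method recovers a positive fraction of the active predictors, and above it a polynomial-time method recovers almost all of them. For $\alpha>2$ we also find the minimax exponent of the number of errors and a second sharp threshold for exact selection. In that range, a response of polynomial size suffices if and only if the effects are not normal.

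**Keywords:** Cumulants, Imaging genetics, Matrix linear regression, Minimax lower bound, Variable selection

## 1. Introduction

Imaging genetic studies record a whole image for each of a modest number of subjects. In the hippocampus data of Hao et al. (2021), each of $n=735$ subjects contributes matrices with $pq=15{,}000$ entries. Those authors select among $d$ genetic markers by sparsity-restricted least squares. Their selection theory requires the number of active markers to satisfy $\tau=O(n^\delta)$ with $\delta<1/2$, and its bounds only worsen as the image grows. Complex traits, however, depend on very many variants of small effect (Yang et al., 2010). This raises the question of whether pixels can stand in for subjects, and at what rate of exchange.

Work on matrix and multivariate responses mostly concerns $\tau<n$ (Obozinski et al., 2011; Kong et al., 2020). With independent random effects, covariance matching reaches $\tau$ of order $n^2$, up to logarithms (Pal and Vaidyanathan, 2015; Khanna and Murthy, 2017; Fengler et al., 2021). If every response coordinate has its own independent design, about $(\tau/n)^2\log d$ coordinates are necessary and sufficient (Ramesh et al., 2021). In an imaging study all pixels share one design. Higher cumulants are known to identify more than $n^2$ non-normal sources from $n$ sensors (Chevalier et al., 2006; Goyal et al., 2014). To our knowledge, however, even the optimal exponent for selection beyond $n^2$ has not been determined.

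We determine both the exponent and the constant. Let $\tau=n^{\alpha+o(1)}$, let $h$ be the fraction of variance explained, and let $\kappa_k$ be the first nonzero cumulant of the standardized effects with $k>\alpha$. The critical number of pixels is

$$m^\star=\frac{2\,k!}{\kappa_k^2}\Big(\frac{\tau}{hn}\Big)^k\log\frac d\tau .$$

Three conclusions follow.

1. The recoverable fraction of active predictors jumps from zero to one at $pq=m^\star$, and a polynomial-time method attains this threshold.
2. Cumulants of order below $\alpha$ are estimated much more accurately, yet they cannot move the threshold. The exponent of $m^\star$ is therefore discontinuous in $\alpha$.
3. Those lower cumulants do correct the last errors. For $\alpha>2$, the optimal number of errors decreases to $n^\ell$, where $\ell$ is the last order below $\alpha$ with a nonzero cumulant, and then drops to zero.

The main work is in the lower bounds. The usual device of revealing all but one predictor fails, because the covariance would then identify the remaining one. We instead reveal all cumulants of low order, which costs little entropy, and expand the $n$-dimensional likelihood to arbitrary polynomial accuracy. Controlling a divergence by the first unmatched moment is familiar from mixture problems (Bandeira et al., 2020). All-or-nothing transitions in scalar regression were established by Reeves et al. (2019).

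Section 2 presents the model and the algorithm. Section 3 gives the upper and lower bounds, and Section 4 gives examples and limitations. The proofs are in the Appendix.

## 2. Methods

### 2.1 Cumulant screening

We observe $X=(x_{ij})\in\mathbb R^{n\times d}$ and

$$Y_i=\sum_{j=1}^d x_{ij}B_j+U_i\in\mathbb R^{p\times q},\qquad i=1,\dots,n. \tag{1}$$

Let $S=\{j:B_j\ne0\}$, $\tau=|S|$ and $m=pq$. When $\tau>n$, the active columns of $X$ are linearly dependent, so a smaller model gives the same responses. Some assumption on the effects is thus unavoidable. We use the following random-effects model throughout.

(C1) $\tau=n^{\alpha+o(1)}$ and $d=n^{\gamma+o(1)}$ for constants $1<\alpha<\gamma$.

(C2) The $x_{ij}$ are independent draws from a fixed sub-Gaussian law with mean 0 and variance 1.

(C3) For $j\in S$, the entries of $B_j$ are $(h/\tau)^{1/2}\beta_{jt}$, $t=1,\dots,m$, where $h\in(0,1)$ is fixed. The $\beta_{jt}$ follow a fixed sub-Gaussian law $\mu$ with mean 0 and variance 1. The entries of $U_i$ are $N(0,1-h)$. All these variables are independent of each other and of $X$.

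Let $\kappa_r$ be the $r$th cumulant of $\mu$, and let $\mathcal R=\{r\ge2:\kappa_r\ne0\}$. By the theorem of Marcinkiewicz (1939), $\mathcal R$ is infinite unless $\mu$ is normal. Define, when they exist,

$$k=\min\{r\in\mathcal R:r>\alpha\},\qquad \ell=\max\{r\in\mathcal R:r<\alpha\}.$$

Write $x_j\in\mathbb R^n$ for the $j$th column of $X$, and $y_t\in\mathbb R^n$ for the values of pixel $t$ across subjects. For a set $I$ of subjects, put $v_I=\prod_{i\in I}v_i$. Let $D_r=\binom nr$, and let $\Phi_r$ be the $D_r\times d$ matrix with columns $\varphi_j=D_r^{-1/2}(x_{j,I})_{|I|=r}$.

Given $X$ and $S$, the $y_t$ are independent and identically distributed. The joint cumulant of the coordinates in $I$ has the classical unbiased estimator

$$\hat c_I=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\ \operatorname{ave}\prod_{J\in\pi}y_{t_J,J}.$$

Here $\pi$ runs over the partitions of $I$, and the average is over all assignments of distinct pixels $t_J$ to the blocks. Put $\hat c^{(r)}=(\hat c_I)_{|I|=r}$. The errors are independent across subjects, so for $r\ge2$,

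$$E(\hat c^{(r)}\mid X)=\omega_r\Phi_r1_S,\qquad \omega_r=\kappa_r(h/\tau)^{r/2}D_r^{1/2}. \tag{2}$$

Each order in $\mathcal R$ therefore supplies about $n^r/r!$ linear equations for the indicator vector $1_S$.

**Proposition 1** Fix $r\ge2$ and suppose that $m\ge n^{\eta}$ for some $\eta>0$. Let $\xi_j=\sqrt m\,\langle\varphi_j,\hat c^{(r)}-\omega_r\Phi_r1_S\rangle$. For every fixed $x>0$, uniformly in $j$,

$$\operatorname{pr}\{|\xi_j|>(2x\log n)^{1/2}\}\le n^{-x+o(1)}.$$

### 2.2 Algorithm

We screen at order $k$ and then correct the result at order $\ell$. The correction is a binary form of iterative hard thresholding (Blumensath and Davies, 2009).

**Algorithm 1** (*Cumulant screening and correction*)

*Step 1.* Compute $Z=\sqrt m\,\Phi_k^\top\hat c^{(k)}$.

*Step 2.* Let $\hat S_0$ index the $\tau$ largest values of $|Z_j|$. Stop if $\alpha<2$.

*Step 3.* For $\lceil\log_4(4\tau)\rceil$ iterations, let $\hat S_{i+1}$ index the entries exceeding $1/2$ in

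$$1_{\hat S_i}+\Phi_\ell^\top\big(\hat c^{(\ell)}/\omega_\ell-\Phi_\ell1_{\hat S_i}\big).$$

The $\hat c_I$ are functions of the sums $\sum_ty_{t,J}$. The total cost is $O\{n^k(m+d)\}$, and no coefficient matrix is stored. Steps 1 and 2 use only $k$ and $\tau$. Step 3 also uses $\omega_\ell$.

### 2.3 Convergence analysis

Let $\delta_s(\Phi)=\max_{|A|\le s}\|\Phi_A^\top\Phi_A-I\|$, where $\Phi_A$ consists of the columns in $A$.

**Proposition 2** Fix $r\ge2$ and $\eta>0$. For some $c>0$, the following hold with probability tending to one.

(i) If $r>\alpha$, then $\|\Phi_r^\top\Phi_r1_S-1_S\|_\infty\le n^{-c}$.

(ii) If $s\le n^{r-\eta}$, then $\delta_s(\Phi_r)\le n^{-c}$.

Part (ii) is a restricted isometry bound of the kind proved for independent columns by Guédon et al. (2017). We include a short proof along similar lines.

**Theorem 1** Suppose that $|\hat S_0\triangle S|\le s$, $\delta_{2s}(\Phi_\ell)\le1/8$ and $\|\Phi_\ell^\top(\hat c^{(\ell)}/\omega_\ell-\Phi_\ell1_S)\|_\infty<1/4$. Then $|\hat S_{i+1}\triangle S|\le|\hat S_i\triangle S|/4$ for every $i$, and Algorithm 1 returns $S$.

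## 3. Theoretical Properties

### 3.1 Variable selection properties

The last condition fixes the scale of the response.

(C4) $\alpha\notin\mathcal R$, the order $k$ exists, and for a constant $\lambda>0$,

$$m=\{\lambda+o(1)\}\,\frac{2\,k!}{\kappa_k^2}\Big(\frac{\tau}{hn}\Big)^k\log n .$$

Equivalently, $m\omega_k^2=\{2\lambda+o(1)\}\log n$. Since pixels can be discarded, attainability extends to larger $m$ and impossibility extends to smaller $m$. Define

$$\lambda_1=\gamma-\alpha,\qquad \lambda_2=\big(\sqrt{\gamma-\ell}+\sqrt{\alpha-\ell}\big)^2,$$

the latter for $\alpha>2$. For $\lambda>\lambda_1$, let $\nu(\lambda)<\alpha$ solve

$$\sqrt{\gamma-\nu}+\sqrt{\alpha-\nu}=\sqrt\lambda. \tag{3}$$

Thus $\lambda_1$ corresponds to $m^\star$, and $\nu(\lambda_2)=\ell$.

**Theorem 2** (Upper Bounds) Under (C1)–(C4), the following hold for every active set $S$ with probability tending to one.

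(i) If $\lambda>\lambda_1$, then $|\hat S_0\triangle S|\le n^{\nu(\lambda)+o(1)}=o(\tau)$.

(ii) If $\alpha>2$ and $\lambda>\lambda_2$, then Algorithm 1 returns $S$.

Equation (3) is the Hamming error curve of the normal means problem (Genovese et al., 2012). There, exact selection requires $\lambda>(\sqrt\gamma+\sqrt\alpha)^2$. Part (ii) achieves it strictly earlier.

### 3.2 Minimax lower bounds

In this subsection $S$ is uniform among sets of size $\tau$, so the bounds also hold for the worst active set. A selector $\hat S$ may know $\mu$, $h$ and $\tau$, and may use unlimited computation.

**Theorem 3** Under (C1)–(C4) with $\lambda<\lambda_1$, every selector with $|\hat S|\le\tau$ satisfies $E|\hat S\cap S|=o(\tau)$.

**Theorem 4** Under (C1)–(C4) with $\alpha>2$ and $\lambda_1<\lambda<\lambda_2$, every selector satisfies, for each $\eta>0$,

$$\operatorname{pr}\big\{|\hat S\triangle S|\ge n^{\nu(\lambda)-\eta}\big\}\to1.$$

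For $\alpha>2$, Theorems 2–4 give the following phase diagram, and Algorithm 1 attains every row.

| Size of the response | Best possible performance |
|---|---|
| $\lambda<\lambda_1$ | a vanishing fraction of $S$ is found |
| $\lambda_1<\lambda<\lambda_2$ | $n^{\nu(\lambda)+o(1)}$ errors, with $\ell<\nu(\lambda)<\alpha$ |
| $\lambda>\lambda_2$ | no errors |

The order $k$ fails to exist only when $\mu$ is normal and $\alpha\ge2$.

**Theorem 5** Under (C1)–(C3), let $\mu$ be normal, $\alpha>2$ and $\log m=o(\tau n^{-2}\log n)$. Then every selector with $|\hat S|\le\tau$ satisfies $E|\hat S\cap S|=o(\tau)$.

## 4. Examples and Limitations

**Example 1** If no cumulant of order at least two vanishes, then $m^\star=n^{\lceil\alpha\rceil(\alpha-1)+o(1)}$. As $\tau$ passes $n^2$, the requirement jumps from $n^2$ to $n^3$ pixels. As $\tau$ passes $n^3$, it jumps from $n^6$ to $n^8$.

**Example 2** Suppose that each active predictor affects a random fraction $f<1$ of the pixels, so that $\mu=(1-f)\delta_0+fN(0,1/f)$. Then $\kappa_3=0$ and $\kappa_4=3(1-f)/f$. For $2<\alpha<4$,

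$$m^\star=\frac{16f^2}{3(1-f)^2}\Big(\frac{\tau}{hn}\Big)^4\log\frac d\tau .$$

For $f=1$, Theorem 5 shows that no polynomial size suffices.

The results assume independent pixels and independent predictors. They do not cover the jump points $\alpha\in\mathcal R$. For $\alpha<2$ they determine the threshold for exact selection only up to a constant factor. Finally, for $\alpha>2$ the threshold exceeds $n^3$ pixels. For images of present sizes, the results in that range mainly describe what no method can do.

## Appendix: Proofs

Positive constants $c,C$ may change between occurrences. An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$.

We use hypercontractivity in the following form (Mossel et al., 2010, Section 3, applied to the orthonormal polynomials of each variable).

**(H)** Let $P$ be a polynomial of degree at most $r$ in independent sub-Gaussian variables whose laws come from a fixed finite list. Then $\|P\|_b\le C_{b,r}\|P\|_2$ for $b\ge2$. One may take $C_{b,r}=(Cb)^r$ if $P$ is multilinear in centred variables, and $C_{b,r}=(b-1)^{r/2}$ if the variables are normal.

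In particular, $\|P\|_2\le n^{-c}$ implies $|P|\le n^{-c/2}$ with overwhelming probability.

### A.1 Upper bounds

**Proof of Proposition 1.** Fix $j$ and put $w_{ti}=x_{ij}y_{t,i}$. For pixels $\mathbf t=(t_1,\dots,t_r)$, let

$$H(\mathbf t)=n^{-r/2}\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{a=1}^rw_{t_ai_a}.$$

Given the effects, the subjects are independent and identically distributed. In every $L^b$ norm,

$$E(w_{ti}\mid\beta)=O(\tau^{-1/2}),\qquad E(w_{ti}w_{t'i}\mid\beta)=1\{t=t'\}+O(\tau^{-1/2}),$$

and higher conditional moments are $O(1)$.

Expand a product of a fixed number of sums $H$, and group the factors by subject. A group of size $a$ contributes $n^{1-a/2}\{1+O(1/n)\}$ times its conditional moment. Since $\alpha>1$, this is $O(n^{-c})$ unless the group is a pair with a common pixel. Hence the expectation of the product equals

$$\#\{\text{pairings in which each pair shares a pixel and joins two different sums}\}+O(n^{-c}). \tag{A.1}$$

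The quantity $\langle\varphi_j,\hat c^{(r)}\rangle$ is a linear combination, with bounded coefficients, of averages of $H(\mathbf t)$. There is one average for each partition $\pi$ of $\{1,\dots,r\}$, taken over the $\mathbf t$ whose level sets are the blocks of $\pi$.

Suppose that $|\pi|\ge2$, and consider $E\operatorname{cov}\{H(\mathbf t),H(\mathbf t')\mid X\}$.

- It vanishes if $\mathbf t$ and $\mathbf t'$ share no pixel.
- A fraction $O(1/m)$ of pairs share exactly one pixel. For these it equals $EH(\mathbf t)H(\mathbf t')-EH(\mathbf t)H(\mathbf t'')$ with $\mathbf t''$ disjoint from $\mathbf t$. This is $O(n^{-c})$ by (A.1).
- For the remaining fraction $O(m^{-2})$, it is $O(1)$.

By (H), these partitions contribute $O(n^{-c})$ to $\xi_j$ with overwhelming probability.

The one-block partition contributes $m^{-1/2}\sum_t\{e_t-E(e_t\mid X)\}$, where $e_t=D_r^{-1/2}\sum_Ix_{j,I}y_{t,I}$. By (A.1), both $Ee_1^2$ and $Ee_1^2e_2^2$ equal $1+O(n^{-c})$. Thus $E\{E(e_1^2\mid X)-1\}^2=O(n^{-c})$, and (H) gives $E(e_1^2\mid X)\le1+n^{-c}$ with overwhelming probability.

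All moments of $e_t$ are bounded, again by (H). So with overwhelming probability, truncation at $m^{1/4}$ changes no summand and changes the conditional mean by at most $1/m$. Bernstein's inequality, conditionally on $X$, completes the proof. ∎

**Proof of Proposition 2.** The columns are independent and centred, with $E\varphi_j\varphi_j^\top=I/D_r$. Also, $|\varphi_j|^2$ is a U-statistic with mean 1 and variance $O(1/n)$, and

$$E\Big(\sum_{j'\in S\setminus\{j\}}\langle\varphi_j,\varphi_{j'}\rangle\Big)^2\le\tau/D_r.$$

Part (i) follows from (H) and a union bound.

For (ii), write $\Phi=\Phi_r$ and $\Lambda=\max_{|A|\le s}\|\Phi_A\|$. Let $Q(b)$ be the maximum of $\|\Phi_A^\top\Phi_{A'}\|$ over disjoint sets with $|A|\le s$ and $|A'|\le b$.

Fix $A'$ of size $b\le s$ and a unit vector $w$ supported on it. Call $j\notin A'$ exceptional if $|\langle\varphi_j,\Phi w\rangle|>n^{\eta/4}D_r^{-1/2}|\Phi w|$. Given the columns in $A'$, these events are independent. By (H), each has probability at most $\exp(-n^{2c_1})$ for some $c_1>0$. The probability of more than $bn^{-c_1}$ exceptional indices is therefore at most $\exp(-bn^{c_1}/2)$.

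Take a union bound over $b$, over $A'$, and over a $1/2$-net of at most $5^b$ vectors $w$. With probability tending to one, none has more than $bn^{-c_1}$ exceptional indices. Separating these indices from the rest of $A$ gives

$$Q(b)\le2n^{\eta/4}(s/D_r)^{1/2}\Lambda+2Q(bn^{-c_1}).$$

Since $Q(b)=0$ for $b<1$, a bounded number of iterations gives $Q(s)\le Cn^{-\eta/4}\Lambda$. Splitting $A$ at random into two parts shows that the off-diagonal part of $\Phi_A^\top\Phi_A$ has norm at most $4Q(s)$. Hence $\Lambda^2\le1+o(1)+4Q(s)$, so $\Lambda\le2$, and (ii) follows. ∎

**Proof of Theorem 1.** Let $w=1_S-1_{\hat S_i}$ and $s'=|w|^2\le s$. The vector in Step 3 differs from $1_S+(\Phi_\ell^\top\Phi_\ell-I)w$ by less than $1/4$ in each entry. A wrongly classified index therefore has $|\{(\Phi_\ell^\top\Phi_\ell-I)w\}_j|\ge1/4$, and there are none if $w=0$. Any set $A$ of at most $s'$ such indices satisfies $|A|/16\le\delta_{2s}^2s'\le s'/64$. Hence there are at most $s'/4$ of them. Since $|\hat S_0\triangle S|\le2\tau$, the last iterate has no errors. ∎

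**Proof of Theorem 2.** By (2) and Proposition 2(i), with probability tending to one,

$$Z_j=\sqrt m\,\omega_k1\{j\in S\}+\xi_j+o(1)\quad\text{for all }j. \tag{A.2}$$

Let $\nu=\nu(\lambda)$ and $\mathcal L=\{j:Z_j^2>2(\gamma-\nu)\log n\}$. Proposition 1, equation (3) and Markov's inequality give $|\mathcal L\triangle S|\le n^{\nu+o(1)}$ with probability tending to one. The sets $\mathcal L$ and $\hat S_0$ are nested and $|\hat S_0|=\tau$, so $|\hat S_0\triangle S|\le2|\mathcal L\triangle S|$. This proves (i).

If $\lambda>\lambda_2$, then $\nu<\ell$. Take $s=\lfloor n^{\nu'}\rfloor$ with $\max(\nu,0)<\nu'<\ell$. Part (i) and Proposition 2(ii) give the first two hypotheses of Theorem 1. Since $m\omega_\ell^2\ge n^c$, Proposition 1 gives the third. ∎

### A.2 Expansion of the likelihood

Put $\rho=hn/\tau$ and $a_j=(h/\tau)^{1/2}x_j$. A pixel vector is the sum of $g=\sum_{j\in S}\beta_ja_j$ and $N\{0,(1-h)I\}$ noise. Let $\Psi(z)=Ee^{z\beta}$. For $u\in\mathbb C^n$ write $z_j=a_j\cdot u$, where the dot product is bilinear.

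For fixed $b\ge1$ and all complex $z$,

$$|\Psi(z)|^b=1+b\operatorname{Re}(z^2/2+\kappa_3z^3/6)+O(|z|^4e^{C|z|^2}).$$

Moreover, $Ez_j^2=h\,u\cdot u/\tau$, $|Ez_j^3|\le C\tau^{-3/2}\sum_i|u_i|^3$, and $z_j$ is sub-Gaussian with scale $|u|/\sqrt\tau$. For $|u|^2=o(\tau)$, it follows that

$$E_X\prod_{j\in S}|\Psi(z_j)|^b\le\exp\Big\{\frac{bh}2\operatorname{Re}(u\cdot u)+\frac C{\sqrt\tau}\sum_i|u_i|^3+\frac{C|u|^4}\tau\Big\}. \tag{A.3}$$

Taking $b=1$ and real $u$, a net argument gives $\operatorname{pr}(|g|^2>n\log n)\le e^{-cn\log n}$. For Theorems 3 and 4 we may therefore replace $g$ by $\tilde g=g\,1\{|g|^2\le n\log n\}$ at every pixel. This changes the data with probability $o(1)$.

Let $\Gamma=N(0,I_n)$, and let $L_S\in L^2(\Gamma)$ be the density of one modified pixel vector with respect to $\Gamma$, given $X$ and $S$. Let $\zeta$ have density $\pi^{-n}e^{-|u|^2}$ on $\mathbb C^n$. The transform of Bargmann (1961),

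$$\mathcal Bf(u)=\int f(y)\,e^{u\cdot y-u\cdot u/2}\,d\Gamma(y),$$

maps Hermite polynomials to monomials and satisfies $\int f^2d\Gamma=E|\mathcal Bf(\zeta)|^2$. Below, norms of functions are taken over $\Gamma$ or $\zeta$ with $X$ fixed, and are $L^2$ norms unless indicated. Distinct monomials are orthogonal, and $\|z_j^r\|^2=r!\,|a_j|^{2r}$.

We have $\mathcal BL_S(u)=e^{-hu\cdot u/2}E_\beta e^{u\cdot\tilde g}$. Its counterpart without truncation is

$$F_S(u)=e^{-hu\cdot u/2}\prod_{j\in S}\Psi(z_j).$$

**Lemma 1** For a sufficiently large constant $C_0$, the ball $\mathcal D=\{|u|^2\le C_0n\}$ satisfies

$$E_XE_\zeta\big\{e^{(1-h)|\zeta|^2/4}\,|\mathcal BL_S-F_S1_{\mathcal D}|^2\big\}\le e^{-n}.$$

*Proof.* Write $u=v+iv'$. We first show that, for every $u$,

$$E_X|\mathcal BL_S(u)|^2\le4e^{(1+h)|u|^2/2}.$$

If $|u|\ge4(n\log n)^{1/2}/(1-h)$, this follows from $|\tilde g|^2\le n\log n$. Otherwise, use

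$$|\mathcal BL_S(u)|\le e^{h(|v'|^2-|v|^2)/2}(1+E_\beta e^{v\cdot g}),$$

and note that (A.3) gives $E_X(E_\beta e^{v\cdot g})^2\le e^{\{h+o(1)\}|v|^2}$.

Since $(1+h)/2+(1-h)/4<1$, the complement of $\mathcal D$ contributes at most $e^{-2n}$ when $C_0$ is large. On $\mathcal D$, the Cauchy–Schwarz inequality and (A.3) give

$$E_X|\mathcal BL_S-F_S|^2\le e^{Cn}E\big[(1+e^{v\cdot g})^21\{g\ne\tilde g\}\big]\le e^{Cn-cn\log n}.\qquad∎$$

Every coordinate on $\mathcal D$ is $o(\sqrt\tau)$. Independence of the coordinates of $\zeta$ therefore gives, for each fixed $C$,

$$E_\zeta\Big\{1_{\mathcal D}\exp\Big(C\tau^{-1/2}\sum_i|\zeta_i|^3\Big)\Big\}\le\exp\{O(n/\sqrt\tau)\}. \tag{A.4}$$

For an integer $R\ge k$, define the polynomial

$$K_S(u)=\sum_{r=2}^R\frac{\kappa_r}{r!}\sum_{j\in S}z_j^r-\frac h2\,u\cdot u .$$

**Lemma 2** Let $\alpha>2$. There is $c_0\in(0,1/4)$ with the following property. For every $M\ge1$, there are an integer $R$ and a set of *regular* pairs $(X,S)$, of probability tending to one, such that:

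(i) For a regular pair, $\|K_S\|\le1$, $\|L_S-1\|\le n^{-c_0}$, and

$$\int(L_S-1)^2\,1\{|L_S-1|>n^{-c_0}\}\,d\Gamma\le n^{-M}.$$

(ii) If $(X,S)$ and $(X,S')$ are regular, then

$$\|\mathcal B(L_S-L_{S'})-(K_S-K_{S'})\|\le n^{-c_0}\|K_S-K_{S'}\|+n^{-M}.$$

*Proof.* Put $\delta=n/\sqrt\tau$, and choose $c_0$ so that $\delta\log^3n\le n^{-2c_0}$ for large $n$. Call a pair regular if

$$\max_{j\le d}\big||x_j|^2/n-1\big|\le n^{-1/3},\qquad \|\mathcal BL_S-F_S1_{\mathcal D}\|\le e^{-n/4},$$

$$\|F_S1_{\mathcal D}\|_8\le\log n,\qquad \|K_S\|\le\delta\log n.$$

The first three conditions hold with probability tending to one by Bernstein's inequality, Lemma 1, and (A.3)–(A.4), respectively. For the fourth, independence of the columns gives $E\|K_S-EK_S\|^2=O(\tau\rho^2)=O(\delta^2)$. In $EK_S$, the quadratic term cancels, the cubic term has norm $O(\delta)$, and the higher terms have norm $O(\tau\rho^2)$. Markov's inequality applies.

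Fix a regular pair. By (H), $\|K_S\|_b=O(\delta\log n)$ for each fixed $b$. On $\mathcal D$ we have $|z_j|\le C\delta$, so $F_S=e^{K_S}\{1+O(\tau\delta^{R+1})\}$. For large $R$,

$$\|e^{K_S}1_{\mathcal D}\|_8\le2\log n,\qquad\|\mathcal BL_S-e^{K_S}1_{\mathcal D}\|\le n^{-M-1}. \tag{A.5}$$

By (H), polynomials of bounded degree and bounded norm have exponentially small norm outside $\mathcal D$.

Let $P=\sum_{i=1}^RK_S^i/i!$. Then $\|P\|\le n^{-2c_0}$ and

$$|e^{K_S}-1-P|\le|K_S|^{R+1}\max(1,|e^{K_S}|).$$

For large $R$, we conclude that $L_S-1=\Pi+\Pi'$. Here $\Pi=\mathcal B^{-1}P$ is a polynomial of bounded degree with $\|\Pi\|\le n^{-2c_0}$, and $\|\Pi'\|\le n^{-M}$. The integrand in (i) is at most $4\Pi'^2+4\Pi^21\{|\Pi|>n^{-c_0}/2\}$, so (H) proves (i).

For (ii), integrate the exponential along the segment from $K_{S'}$ to $K_S$ to obtain

$$|e^{K_S}-e^{K_{S'}}-(K_S-K_{S'})|\le|K_S-K_{S'}|\,(|K_S|+|K_{S'}|)\,(1+|e^{K_S}|+|e^{K_{S'}}|).$$

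On $\mathcal D$, apply Hölder's inequality with exponents $4,8,8$, and then use (H) and (A.5). ∎

### A.3 Proofs of Theorems 3 and 5

Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy.

**Lemma 3** Under (C1)–(C4), the modified data satisfy $\mathsf I(S;Y\mid X)\le\{\lambda+o(1)\}\tau\log n$.

*Proof.* Revealing whether $(X,S)$ lies in a set of probability $o(1)$, and revealing $S$ if it does, costs $o(\tau\log n)$ in entropy. Such sets may therefore be discarded.

*Case $\alpha>2$.* Write $K_S=K_S^-+K_S^+$, where the two parts have degrees at most $\ell$ and at least $k$. For regular pairs, $K_S^-$ lies in the unit ball of a space of dimension $O(n^\ell)$. Partition this ball into $\exp\{O(n^\ell\log n)\}$ cells of diameter at most $n^{-M}$, and reveal the cell. This costs $o(\tau)$.

Condition on $X$ and the cell. Let $S'$ be an independent copy of $S$, let $\bar L=EL_S$, and let $\check L$ be $\bar L$ clipped to $[1-n^{-c_0},1+n^{-c_0}]$. Put $\mathsf d(a,b)=a\log(a/b)-a+b$. The information in one pixel is

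$$\int E\,\mathsf d(L_S,\bar L)\,d\Gamma\le\int E\,\mathsf d(L_S,\check L)\,d\Gamma.$$

Where $|L_S-1|\le n^{-c_0}$, use $\mathsf d(a,b)\le(a-b)^2/\{2\min(a,b)\}$. Elsewhere, use $\mathsf d(a,b)\le(a-b)^2/b$ and Lemma 2(i). This bounds the information by

$$\{\tfrac12+o(1)\}E\|L_S-\bar L\|^2+8n^{-M}=\{\tfrac14+o(1)\}E\|L_S-L_{S'}\|^2+8n^{-M}.$$

By Lemma 2(ii), this is at most $\{\frac14+o(1)\}E\|K_S^+-K_{S'}^+\|^2+O(n^{-M})$.

Now average over $X$ and the cell. The mean conditional variance is at most the unconditional variance, and

$$E\|K_S^+-EK_S^+\|^2\le\tau\sum_{r=k}^R\frac{\kappa_r^2}{r!}E|a_1|^{2r}=\{1+o(1)\}\tau\omega_k^2 .$$

Pixels are independent given $(X,S)$, so $m$ pixels carry at most $m$ times the information in one. For large $M$, the total is at most $\{\frac12+o(1)\}m\tau\omega_k^2$, as required.

*Case $1<\alpha<2$.* Here $k=2$. Put $\Delta=\sum_{j\in S}a_ja_j^\top-hI$ and $\Gamma_S=N(0,I+\Delta)$. Then $E\|\Delta\|_F^2=\{1+o(1)\}\tau\rho^2$. We may assume that $\|\Delta\|\le n^{-c}$, by the standard bound $\|\Delta\|=O_p(\sqrt{n/\tau})$ for sub-Gaussian sample covariances (Vershynin, 2018, Theorem 4.6.1).

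The information per pixel is at most the mean of $\mathrm{KL}(P_S\|\Gamma)$, where $P_S=L_S\Gamma$. Moreover,

$$\mathrm{KL}(P_S\|\Gamma)\le\log\{1+\chi^2(P_S\|\Gamma_S)\}+\int\log\frac{d\Gamma_S}{d\Gamma}\,dP_S .$$

The last term is $\frac12\{\operatorname{tr}\Delta-\log\det(I+\Delta)\}$, up to a truncation error with exponentially small mean. Its mean is thus at most $\{\frac14+o(1)\}\tau\rho^2=\{\frac12+o(1)\}\tau\omega_2^2$. It remains to show that the first term has mean $o(\tau\rho^2)$. Note that $\tau\rho^2\to\infty$.

Apply the Bargmann isometry after whitening. With $w(u)=\det(I+\Delta)e^{-u^*\Delta u}$, it gives

$$1+\chi^2(P_S\|\Gamma_S)=E_\zeta\big\{w(\zeta)\,|\mathcal BL_S(\zeta)e^{-\zeta\cdot\Delta\zeta/2}|^2\big\}.$$

Let $G(z)=\Psi(z)e^{-z^2/2}$, fix $\eta>0$, and put $b=1+1/\eta$. By Lemma 1 and Hölder's inequality, the right side is at most

$$2\|w\|_{1+\eta}\Big\|1_{\mathcal D}\prod_{j\in S}|G(z_j)|^2\Big\|_b$$

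plus a nonnegative term with mean $o(1)$. A Gaussian integral gives $0\le\log\|w\|_{1+\eta}\le\eta\|\Delta\|_F^2$. Next,

$$|G(z)|^{2b}=1+2b\operatorname{Re}(\kappa_3z^3/6+\kappa_4z^4/24)+O(|z|^5e^{C|z|^2}),$$

and $Ez_j^4=3(h\,u\cdot u/\tau)^2+O(\tau^{-2}\sum_i|u_i|^4)$. On $\mathcal D$, therefore,

$$E_X\prod_{j\in S}|G(z_j)|^{2b}\le\exp\Big\{C\tau^{-1/2}\sum_i|u_i|^3+C\rho|u\cdot u|+C\tau\rho^{5/2}\Big\}.$$

The variable $\zeta\cdot\zeta$ is a sum of $n$ independent centred sub-exponential terms, so $Ee^{C\rho|\zeta\cdot\zeta|}\le4e^{O(n\rho^2)}$. By (A.4) and the Cauchy–Schwarz inequality, the last display has mean at most $\exp\{o(\tau\rho^2)\}$ over $\mathcal D$. Jensen's inequality now bounds the mean of $\log(1+\chi^2)$ by $\{\eta+o(1)\}\tau\rho^2$. Let $\eta\to0$. ∎

**Proof of Theorem 3.** Fix $0<\eta<\lambda$ and let $\mathcal L=\{j:Z_j^2>2(\lambda-\eta)\log n\}$. Replace $\mathcal L$ by the empty set if its size exceeds $T=n^{\gamma-\lambda+2\eta}$. By (A.2), Proposition 1 and $\gamma-\lambda>\alpha$, we have $E|S\setminus\mathcal L|=o(\tau)$.

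Given the data, describe $S$ by its intersection with $\hat S$, its other members in $\mathcal L$, and the remainder. For $a\le\tau$ we have $\log\binom{|\mathcal L|}a\le a\log(T/\tau)+\tau$. Writing $f=E|\hat S\cap S|/\tau$, we obtain

$$\mathsf H(S\mid X,Y)\le\{(1-f)(\lambda_1-\lambda+2\eta)+o(1)\}\tau\log n .$$

Lemma 3 gives $\mathsf H(S\mid X,Y)\ge\{\lambda_1-\lambda-o(1)\}\tau\log n$. Letting $\eta\to0$ shows that $f\to0$. ∎

**Proof of Theorem 5.** We use the unmodified data and may assume that $m\ge n$. Each pixel is $N(0,\Sigma_S)$, where $\Sigma_S\succeq(1-h)I$ and $\|\Sigma_S\|_F\le3n$ with probability tending to one. Revealing $\Sigma_S$ to Frobenius accuracy $1/m$ costs $O(n^2\log m)=o(\tau\log n)$. Two laws in the same cell have divergence $O(m^{-2})$ per pixel. Hence $\mathsf I(S;Y\mid X)=o(\tau\log n)$. The preceding counting argument, with $\mathcal L=\{1,\dots,d\}$, finishes the proof. ∎

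### A.4 Proof of Theorem 4

Write $\nu=\nu(\lambda)$ and $\omega=|\omega_k|$. Fix $\ell<\nu_0<\nu_1<\nu$ and put $N=\lfloor n^{\nu_0}\rfloor$. It suffices to show that the event

$$\mathcal A_S=\{|\hat S\triangle S|\le N/10\}$$

has probability $o(1)$. We will tilt the law of the data so that $N$ active and $N$ inactive predictors look alike.

Apply Lemma 2 with $M$ so large that $n^{-M}\le\omega^{10}$. Fix a design with $\delta_{2N}(\Phi_k)\le n^{-c}$, as Proposition 2 allows, and consider only sets $S$ for which $(X,S)$ is regular. All estimates below are uniform over these choices.

*Step 1: the tilted densities.* Let $f_j(y)=\kappa_k\sum_{|I|=k}a_{j,I}y_I$, so that $\mathcal Bf_j$ is the multilinear part of $\kappa_kz_j^k/k!$. Consider vectors $w$ with at most $2N$ nonzero entries, $\|w\|_\infty\le2$ and $|w|\ge c$. Put $f_w=\sum_jw_jf_j$ and $\epsilon=\omega|w|$. Then

$$\|f_w\|=\omega|\Phi_kw|=\epsilon\{1+O(n^{-c})\},\qquad \epsilon^2n^{k-2}\le C(n^2/\tau)^{k-1}\le n^{-c}.$$

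Let $\mathcal Y_S=\{y:|y|^2\le2n,\ |L_S(y)-1|\le n^{-c_0}\}$. Lemma 2(i) gives

$$\int_{\mathcal Y_S^c}(1+L_S^2)\,d\Gamma\le n^{1-M}. \tag{A.6}$$

The Cauchy–Schwarz inequality gives $|f_w(y)|\le\|f_w\|\,|y|^k$. On $\mathcal Y_S$, it follows that

$$|f_w|\le C\epsilon n^{(k-2)/2}\,(|f_w|/\|f_w\|)^{2/k}.$$

The coefficient tends to zero, and the last factor is sub-exponential by (H). Hence $\int_{\mathcal Y_S}e^{b|f_w|}d\Gamma=O(1)$ for every fixed $b$.

Put $V_w=f_w-\int f_wL_S\,d\Gamma$. The subtracted constant equals $\int f_w(L_S-1)\,d\Gamma=O(n^{-c}\epsilon)$. Define

$$Q_{S,w}=1_{\mathcal Y_S}L_S\exp(V_w-\epsilon^2/2).$$

We expand the exponential and control the remainders by (H) and the exponential moments above. By (A.6),

$$\int_{\mathcal Y_S}L_S(1+V_w)\,d\Gamma=1+O(\omega^4),\qquad\int_{\mathcal Y_S}L_SV_w^2\,d\Gamma=\epsilon^2\{1+O(n^{-c})\},$$

and the third-order remainder integrates to $O(\epsilon^3)$. Likewise, $\exp(V_w-\epsilon^2/2)-1-f_w$ has norm $O(\epsilon^2+n^{-c}\epsilon)$ on $\mathcal Y_S$. Consequently,

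$$\int Q_{S,w}\,d\Gamma=1+O(n^{-c}\epsilon^2),\qquad\|Q_{S,w}-L_S-f_w\|=O(n^{-c}\epsilon). \tag{A.7}$$

Also, $\Gamma(Q_{S,w}<1/2)=O(n^{1-M})$, by (A.6) and (H).

*Step 2: comparison with the true law.* Let $\theta=\{(\gamma-\nu)/\lambda\}^{1/2}$ and $\theta_j=\theta-1\{j\in S\}$. By (3), $\lambda\theta_j^2$ equals $\alpha-\nu$ on $S$ and $\gamma-\nu$ off $S$. Write $V_j$ for $V_w$ at the $j$th unit vector, and define

$$\Lambda_j=\prod_{t=1}^m1_{\mathcal Y_S}(y_t)\exp\{\theta_jV_j(y_t)-\omega^2\theta_j^2/2\}.$$

Apply (A.7) to vectors with one or two nonzero entries. Under the true law, for $j\ne j'$ and small $\eta>0$,

$$E\Lambda_j=1+o(1),\qquad E\Lambda_j\Lambda_{j'}=1+o(1),\qquad E\Lambda_j^{1+\eta}=n^{\eta(1+\eta)\lambda\theta_j^2+o(1)}.$$

For $j\in S$, put $\tilde\Lambda_j=\Lambda_j1\{\Lambda_j\le n^{\alpha-\nu_1}\}$. Since $\nu_1<\nu$, the third relation with $\eta$ small gives $E\tilde\Lambda_j=1+o(1)$. The average $\tau^{-1}\sum_{j\in S}\tilde\Lambda_j$ has second moment at most $1+o(1)$, so it tends to 1 in probability.

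Choosing the members of an $N$-subset $A\subset S$ one at a time gives

$$\operatorname*{ave}_{A}\prod_{j\in A}\Lambda_j\ge\Big(\tau^{-1}\sum_{j\in S}\tilde\Lambda_j-Nn^{\alpha-\nu_1}/\tau\Big)_+^N=\{1+o_p(1)\}^N.$$

The same argument applies to $N$-subsets $\bar A\subset S^c$, with $\gamma$ in place of $\alpha$. With probability tending to one, the product of the two averages exceeds $e^{-N/10}$. Put $W=A\cup\bar A$ and $w=\theta1_W-1_A$. Then

$$\operatorname{pr}(\mathcal A_S\mid X,S)\le o(1)+e^{N/10}\operatorname*{ave}_{A,\bar A}\int_{\mathcal A_S}Q_{S,w}^{\otimes m}\,d\Gamma^{\otimes m}. \tag{A.8}$$

*Step 3: few tilted laws are distinguishable.* Average (A.8) over $S$, counting irregular sets as zero, and condition on $S\setminus A$ and $W$. Then $A$ is uniform among the $N$-subsets of $W$.

The contribution of predictor $j$ to $K_S^+$ has the form $\mathcal Bf_j+\psi_j$. By orthogonality of monomials and the regularity bound on $|x_j|$,

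$$\|\psi_j\|^2=\kappa_k^2|a_j|^{2k}/k!-\|f_j\|^2+O(\rho^{k+1})\le n^{-2c_1}\omega^2$$

for some $c_1>0$. The linear map $v\mapsto\sum_{j\in W}v_j\psi_j$ therefore has at most $2Nn^{-c_1}$ singular values above $n^{-c_1/2}\omega$.

Record, to accuracy $n^{-M}$, both $K_S^-$ and the projection of $1_A$ on the corresponding right singular vectors. This divides the regular choices of $A$ into

$$\exp\{O(n^\ell+Nn^{-c_1})\log n\}=e^{o(N)}$$

classes. For $A,A'$ in one class, with corresponding $S,S'$ and $w,w'$,

$$\|K_S-K_{S'}-\mathcal Bf_{1_A-1_{A'}}\|\le n^{-c}\omega\sqrt N .$$

Since $w-w'=-(1_A-1_{A'})$, Lemma 2(ii) and (A.7) yield

$$\|Q_{S,w}-Q_{S',w'}\|\le n^{-c}\omega\sqrt N .$$

*Step 4: counting.* In each class, choose a representative $A'$ and put $\bar Q=\max(Q_{S',w'},1/2)$. For any member $Q=Q_{S,w}$ of the class, Steps 1 and 3 give $\int\bar Q\,d\Gamma=1+o(N/m)$ and

$$\int\frac{Q^2}{\bar Q}\,d\Gamma=\int\Big\{\frac{(Q-\bar Q)^2}{\bar Q}+2Q-\bar Q\Big\}d\Gamma=1+o(N/m).$$

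By the Cauchy–Schwarz inequality,

$$\int_{\mathcal A_S}Q^{\otimes m}\,d\Gamma^{\otimes m}\le e^{o(N)}\Big(\int_{\mathcal A_S}\bar Q^{\otimes m}\,d\Gamma^{\otimes m}\Big)^{1/2}.$$

A given data set lies in $\mathcal A_S$ for at most $\sum_{i\le N/10}\binom{2N}i\le e^{0.4N}$ choices of $A$. The integrals on the right therefore sum, over all classes and their members, to at most $e^{0.4N+o(N)}$. By Jensen's inequality, the average of the last term in (A.8) is at most

$$e^{0.1N+o(N)}\Big\{e^{0.4N}\Big/\binom{2N}N\Big\}^{1/2}=e^{(0.3-\log2)N+o(N)}\to0 .$$

Since $\nu_0$ may be arbitrarily close to $\nu$, the theorem follows. ∎
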